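\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}

\begin{document}

\title{Iterated logarithm law for production management\\ with transfer prices and storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a firm whose production and sales divisions trade $d$ commodities at transfer prices, have i.i.d.\ revenue and cost functions, and share a warehouse. The manager sees only the excess supply at the posted prices. The benchmark is a clairvoyant planner, who knows all future functions, dictates all quantities, and can store $b$ units of each commodity. Assuming that the mean reaction to prices is Lipschitz and that the noise has a nonsingular covariance matrix, we show that for large $b$ the manager earns strictly more in the long run with room for $(2+\delta)\,b\ln\ln b$ units of each commodity. The algorithm needs no information on the divisions: it subtracts a doubly exponential function of the stock from a learned base price. Both the order $b\ln\ln b$ and the constant $2$ are exact for every $d$, even among policies that know the distribution and control the quantities directly. The same law holds for convex warehouses of general shape. We also show that for every such firm a constant enlargement suffices for most values of $b$.
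\end{abstract}

\section{Introduction}
A firm can coordinate self-interested divisions by letting them buy and sell its commodities at internal \emph{transfer prices}. This idea goes back to Hirshleifer \cite{Hirshleifer}. A standard objection is that a manager who knows enough to compute the right prices also knows the right quantities, and could simply order them.

Rokhlin and Ougolnitsky \cite{RO} answered this objection by learning the prices from the division reactions. For i.i.d.\ revenue and cost functions they proved that the SOLO FTRL algorithm \cite{OP} makes the average regret and the average excess supply stochastically bounded by $T^{-1/4}$. Their benchmark is a planner who balances supply and demand in every period. The learning manager does not balance them, and the resulting inventory problem is left open in \cite{RO}. Once a warehouse is present, the planner should get one too. The planner then profits from knowing the future, and this advantage cannot be removed by learning.

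So the natural question is how much additional storage makes posted prices as good as complete information, perfect foresight and direct control together. We ask for exact domination in the long run, with no approximation ratio and no additive error. The answer is a law of the iterated logarithm. If the planner stores $b$ units of each commodity, then $(2+o(1))\,b\ln\ln b$ units are sufficient and, for some firms, necessary. The constant does not depend on the number of commodities. The equilibrium price need not be unique, and no curvature of the dual function is assumed.

The trade-off between buffer size and performance is well studied in communication networks. Under curvature assumptions, Berry and Gallager \cite{BG} showed that a mean backlog $b$ entails a loss of order at least $b^{-2}$, and Neely \cite{Neely} attained this order for several queues, up to logarithmic factors, with an exponential Lyapunov function. For trading with storage, Cohen \cite{Cohen} obtained competitive ratios of static prices. Anunrojwong, Kumar and Kumar \cite{AKK} found a spectrum of regret rates for one commodity, a known distribution, and a capacity proportional to the horizon. These works estimate how far an online policy falls behind its benchmark.

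Paying for missing information with extra resources is the approach of Bulow and Klemperer \cite{BK}. In optimal stopping, $\Theta(\ln\ln(1/\epsilon))$ times more observations give a fraction $1-\epsilon$ of the prophet's value, while no finite factor gives the whole value \cite{BCDV,BCDEFV}. The closest probabilistic results concern the tracking of a Wiener process within a strip. Lifshits and Setterqvist \cite{LS} compared clairvoyant and adaptive tracking under quadratic cost. Lifshits and Podchishchailov \cite{LP} computed the clairvoyant cost for every convex cost function, and our lower bound uses a discrete upper estimate of the same form as their formula. Two ingredients of our algorithm are also known: adding a learned multiplier to a backlog term \cite{HLH}, and using the gradient of a nonquadratic potential of the backlog as a price \cite{Neely,KQ}. The new step is an inequality that converts a small loss of the clairvoyant planner into a guaranteed reaction of the divisions to prices.

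Section \ref{sec:2} describes the model and proves this inequality (Lemma \ref{lem:key}). Section \ref{sec:3} presents the algorithm and estimates its profit over horizons polynomial in $b$ (Theorem \ref{th:1}). The main result (Theorem \ref{th:2}) gives the iterated logarithm upper bound, and shows that a constant factor is enough for most $b$. Section \ref{sec:4} constructs a firm, satisfying all assumptions of \cite{RO}, for which the upper bound is attained (Theorem \ref{th:3}).

\section{Clairvoyant problem}\label{sec:2}
The firm has $m$ sales and $n$ production divisions. In period $t$ the $i$-th sales division selects $x_i\in X_{t,i}\subset\mathbb R^d_+$ and gets the revenue $f_{t,i}(x_i)$. The $j$-th production division selects $y_j\in Y_{t,j}\subset\mathbb R^d_+$ at the cost $g_{t,j}(y_j)$. For a plan $z=(x,y)$ in the product $Z_t$ of these sets, the profit and the excess supply are
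\[
F_t(z)=\sum_{i=1}^m f_{t,i}(x_i)-\sum_{j=1}^n g_{t,j}(y_j),\qquad \Delta z=\sum_{j=1}^n y_j-\sum_{i=1}^m x_i .
\]
Given a transfer price vector $\lambda\in\mathbb R^d$, each division maximizes its own current profit. The joint reaction $\widetilde z_t(\lambda)$ therefore attains the maximum in
\[
G_t(\lambda)=\max_{z\in Z_t}\bigl(F_t(z)+\langle\lambda,\Delta z\rangle\bigr),
\]
and $\Delta_t(\lambda):=\Delta\widetilde z_t(\lambda)$ is a subgradient of the convex function $G_t$ at $\lambda$. The Euclidean norm is denoted by $\|\cdot\|$. Three assumptions are in force throughout.

\begin{description}
\item[Assumption 1.] The data of period $t$, including the tie-breaking rule, depend measurably on the $t$-th term of an i.i.d.\ sequence. The set $Z_t$ is compact and contains $0$, the function $F_t$ is continuous, and $F_t(0)=0$. For some constant $M$ we have $|F_t(z)|\le M$ and $\|\Delta z\|\le M$ on $Z_t$.
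\item[Assumption 2.] The function $G=\E G_t$ has a Lipschitz gradient, and $G(\lambda)\to\infty$ as $\|\lambda\|\to\infty$.
\item[Assumption 3.] For a minimum point $\lambda^*$ of $G$, the vector $\xi_t=\Delta_t(\lambda^*)$ has a nonsingular covariance matrix $\Sigma$.
\end{description}

Call a firm \emph{strongly convex} if it satisfies the assumptions of \cite{RO}. That is, the data are i.i.d., the sets $X_i,Y_j$ are fixed, convex, compact and contain a cube $[0,\varepsilon_0]^d$, and the functions $f_{t,i}$ (resp., $g_{t,j}$) are non-decreasing, vanish at $0$, and are uniformly Lipschitz and strongly concave (resp., strongly convex). In this case $\nabla G_t$ is uniformly Lipschitz, and
\begin{equation}\label{eq:coer}
G_t(\lambda)\ge c\|\lambda\|-C
\end{equation}
with non-random $c,C>0$ \cite[Section 2 and the proof of Theorem 4]{RO}. So Assumptions 1 and 2 hold. They also cover non-convex models, such as indivisible orders whose values and costs are bounded and have bounded densities. For $d=1$, Assumption 3 excludes only the case where one fixed price clears the market in every period.

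The shape of the warehouse is a convex compact set $\Omega\subset\mathbb R^d_+$ with nonempty interior, such that $I\in\Omega$ and $0\le I'\le I$ imply $I'\in\Omega$. Put
\[
D=\Omega-\Omega,\qquad w(p)=\max_{I\in D}\langle p,I\rangle .
\]
Then $w$ is a norm, dual to the norm $\|\cdot\|_D$ with unit ball $D$. The basic example is $\Omega=[0,1]^d$, where $RbD$ is a translate of $[0,2Rb]^d$.

The stock evolves as $I_{t+1}=I_t+\Delta z_t$. The clairvoyant planner selects $I_1$ and all $z_t\in Z_t$ with full knowledge of the future, and earns
\[
P_T(b)=\max\Bigl\{\sum_{t=1}^T F_t(z_t):\ I_1,\dots,I_{T+1}\in b\Omega\Bigr\}.
\]
The benchmark of \cite{RO} is $P_T(0)$. By Kingman's subadditive ergodic theorem, $P_T(b)/T$ converges a.s.\ and in $L^1$ to a constant $P(b)\ge0$. Let $G^*=\min G$. Every plan sequence satisfies
\begin{equation}\label{eq:weak}
F_t(z_t)\le G_t(\lambda^*)-\langle\lambda^*,I_{t+1}-I_t\rangle ,
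\end{equation}
so $P(b)\le G^*$. The non-increasing function
\[
L(b)=G^*-P(b)
\]
is the \emph{loss} of the planner.

A \emph{non-anticipating policy} selects $z_t$ using the distribution of the data, their values in periods $1,\dots,t$, and independent randomization. Its loss is $\limsup_T\bigl(G^*-T^{-1}\sum_{t\le T}\E F_t(z_t)\bigr)$. Let $R_*(b)$ be the infimum of those $R$ for which some non-anticipating policy keeps the stock in a translate of $RbD$ and has loss at most $L(b)$.

Fix $\varepsilon\in(0,1)$. The letters $c,C$ denote positive constants, which may change from line to line. They, and the thresholds implied by the word ``large'', depend only on the firm, $\Omega$ and $\varepsilon$.

\begin{lemma}\label{lem:basic}
{\rm(i)} We have $\E\xi_t=0$. For every $\delta>0$ there is $\eta>0$ such that $G(\lambda)\le G^*+\eta$ implies $\E\|\Delta_t(\lambda)-\xi_t\|^2\le\delta$.

{\rm(ii)} For every $\eta>0$ there is $c_\eta>0$ such that $G(\lambda)\ge G^*+\eta$ implies $G(\lambda)-G^*\ge c_\eta(1+\|\lambda\|)$.
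\end{lemma}
\begin{proof}
(i) At a fixed $\lambda$, the difference between the right and left partial derivatives of $G_t$ is non-negative. It has zero mean, since $G$ is differentiable. Hence $G_t$ is a.s.\ differentiable at $\lambda$, and $\E\Delta_t(\lambda)=\nabla G(\lambda)$. In particular, $\E\xi_t=0$.

If the second claim fails, it fails along a sequence $\lambda_j$ converging to a minimum point $\lambda'$. The variable $G_t(\lambda')-G_t(\lambda^*)-\langle\xi_t,\lambda'-\lambda^*\rangle$ is non-negative and has zero mean, so it vanishes a.s. Thus $\xi_t$ is a subgradient of $G_t$ at $\lambda'$, and a.s.\ the only one. It follows that $\Delta_t(\lambda_j)\to\xi_t$ a.s.\ and in $L^2$, a contradiction.

(ii) By convexity and coercivity, $1+\|\lambda\|\le C(G(\lambda)-G^*)+C$. It remains to use $1\le(G(\lambda)-G^*)/\eta$.
\end{proof}

We need Kolmogorov's lower exponential inequality \cite[Theorem 5.2.2(iii)]{Stout}. For every $\gamma>0$ there are $h_0,\kappa_0>0$ with the following property. If $S$ is a sum of independent centered variables, bounded in absolute value by $C_0$, and $V=\E S^2$, then
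\begin{equation}\label{eq:kolm}
\Prob(S>h\sqrt V)\ge e^{-(1+\gamma)h^2/2}\quad\text{whenever } h\ge h_0,\ \ hC_0/\sqrt V\le\kappa_0 .
\end{equation}

The next lemma is the only place where the planner enters the upper bound. If a large price change produced only a weak reaction, then rare long runs of shocks would be expensive even for the planner.

\begin{lemma}\label{lem:key}
There is $u_0\ge1$ such that for large $b$, all $u\in[u_0,\sqrt b]$, $\nu\in\mathbb R^d$ and $p\ne0$, the inequality
\begin{equation}\label{eq:hyp}
w(p)\ge b\,\bigl(G(\nu)-P(b)\bigr)\,e^{(1+\varepsilon)u}
\end{equation}
implies
\begin{equation}\label{eq:key}
G(\nu-p)-G^*\ge\frac{u}{2b}\,\frac{\langle\Sigma p,p\rangle}{w(p)} .
\end{equation}
\end{lemma}
\begin{proof}
(1) Put $Y_t=(G_t(\nu)-G_t(\nu-p))/w(p)$. Take any feasible plan sequence and a block $J$ of $\ell$ consecutive periods. Since $\sum_J\Delta z_t\in bD$,
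\[
\sum_{t\in J}\bigl(F_t(z_t)+\langle\nu,\Delta z_t\rangle\bigr)\le\min\Bigl\{\sum_{t\in J}G_t(\nu),\ \sum_{t\in J}G_t(\nu-p)+bw(p)\Bigr\}.
\]
Sum over consecutive blocks. The terms with $\nu$ on the left telescope, and the law of large numbers gives
\begin{equation}\label{eq:block}
G(\nu)-P(b)\ge\frac{w(p)}{\ell}\,\E\,(Y_1+\dots+Y_\ell-b)^+ .
\end{equation}

(2) Put $\theta=p/w(p)$ and $\sigma^2=\langle\Sigma\theta,\theta\rangle$. By Assumption 3, $c\le\sigma^2\le C$. Let $\gamma=\varepsilon/8$, let $\delta\in(0,1)$ be a small constant, specified in step (3), and take $\eta$ from Lemma \ref{lem:basic}(i).

Suppose that $G(\nu)>G^*+\eta$. Then (\ref{eq:hyp}) and Lemma \ref{lem:basic}(ii) give $\|p\|\ge cb(1+\|\nu\|)$. For large $b$ the same lemma yields $G(\nu-p)-G^*\ge c\|p\|$. The right-hand side of (\ref{eq:key}) is at most $C\|p\|/\sqrt b$, so (\ref{eq:key}) holds.

(3) Now let $G(\nu)\le G^*+\eta$, and suppose that (\ref{eq:key}) is false. Then
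\[
\E Y_t>-u\sigma^2/(2b).
\]
We have $|Y_t|\le C$, and $Y_t\le\langle\theta,\Delta_t(\nu)\rangle$ by the subgradient inequality. So $\langle\theta,\Delta_t(\nu)\rangle-Y_t$ is a bounded non-negative variable with mean at most $C(\sqrt\delta+b^{-1/2})$. Consequently,
\[
\E\bigl(Y_t-\langle\theta,\xi_t\rangle\bigr)^2\le C(\sqrt\delta+b^{-1/2}).
\]
Choose $\delta$ so small that this gives $\operatorname{Var}Y_t\ge\sigma^2/(1+\gamma)$ for large $b$.

Take $\ell=\lceil 2b^2/(u\sigma^2)\rceil$ and $S=\sum_{t\le\ell}(Y_t-\E Y_t)$. Then $\ell\,\E Y_t\ge-b-b/u$. Hence the event $S>2b(1+1/u)$ implies $\sum_{t\le\ell}Y_t-b\ge b/u$. For $V=\E S^2$ and $h=2b(1+1/u)/\sqrt V$ we have
\[
cu\le h^2/2\le(1+\gamma)(1+1/u)^2u,\qquad h/\sqrt V\le Cu/b\le C/\sqrt b .
\]
By (\ref{eq:kolm}), for large $u_0$ and $b$ this event has probability at least $e^{-(1+\varepsilon/2)u}$. Now (\ref{eq:block}) gives
\[
G(\nu)-P(b)\ge\frac{w(p)\,b}{\ell u}\,e^{-(1+\varepsilon/2)u}\ge\frac{c\,w(p)}{b}\,e^{-(1+\varepsilon/2)u}.
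\]
This contradicts (\ref{eq:hyp}) if $ce^{\varepsilon u_0/2}>1$.
\end{proof}

Apply the lemma with $\nu=\lambda^*$ and $u=u_0$. By Assumption 2, every $p$ with $w(p)>bL(b)e^{2u_0}$ satisfies $C\|p\|^2\ge G(\lambda^*-p)-G^*\ge c\|p\|/b$, and hence $w(p)\ge c/b$. Therefore, for large $b$,
\begin{equation}\label{eq:L}
c/b^2\le L(b)\le G^* .
\end{equation}

\section{Pricing problem}\label{sec:3}
Informally, Lemma \ref{lem:key} says that a price correction of size $bL(b)e^{v}$ creates a restoring drift of about $v\sigma^2/(2b)$. Under this drift the logarithm of the stock density decreases at the rate $v/b$. The correction is affordable if it is used with frequency $e^{-v}$. So $v$ may grow exponentially in the stock, measured in units of $b$. The correction becomes decisive when $v$ is of order $\ln b$, which happens at the distance $b\ln\ln b$. We now make this precise.

The algorithm has the parameters $b$, $A\in[1,b]$ and $a\in[1,\infty]$. The choice $A=\sqrt{\ln\ln b}$, $a=\infty$ will work for all firms. Finite $a$ is needed only for the refinements in Theorem \ref{th:2}.

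Fix a norm $N$, depending only on $\Omega$ and $\varepsilon$, which is twice continuously differentiable off the origin and satisfies $\|I\|_D\le N(I)\le(1+\varepsilon)\|I\|_D$. One can take a multiple of $(\sum_j\langle\theta_j,I\rangle^{2k})^{1/(2k)}$, where $\theta_j$ is a fine net in the unit sphere of $w$ and $k$ is large. By duality,
\begin{equation}\label{eq:w}
1\le w(\nabla N(I))\le1+\varepsilon,\qquad I\ne0 .
\end{equation}
Put $\beta=(1+\varepsilon)^{-4}$. Define the function $v(r)$, $r\ge0$, and the number $R$ by
\[
v'=\beta v\max\{1,\,v/(6a)\},\qquad v(A)=1,\qquad v(R)=4\ln b .
\]
Thus $v(r)=e^{\beta(r-A)}$ as long as $v\le6a$. Separation of variables gives
\begin{equation}\label{eq:R}
R\le A+(1+\varepsilon)^4\ln\min\{4\ln b,\ 17a\}.
\end{equation}
Finally, put
\[
q(r)=\frac rA+e^{v(r)}-e^{v(0)},\qquad \Phi(I)=b\int_0^{N(I)/b}q(r)\,dr,\qquad H(I)=q'(N(I)/b).
\]

We measure the stock from the center of the warehouse, start from $I_1=0$, and keep it in
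\[
W=\{I:N(I)\le Rb\}\subset RbD .
\]
After posting $\lambda_t$, the manager executes the division orders if $I_t+\Delta_t(\lambda_t)\in W$. Otherwise they are cancelled, that is, $z_t=0$. For strongly convex firms and large $b$ this never happens (Remark \ref{rem:1}). Let $\pi_t=F_t(z_t)$ be the realized profit.

Time is divided into epochs $k=1,2,\dots$. Epoch $k$ consists of one probing period, followed by a set $J_k$ of $k$ working periods. Initially $\zeta_1=0$ and $s_1=b^{-2}$. Let $\Pi$ be the projection onto the ball $\{\|\lambda\|\le b\}$.
\begin{enumerate}
\item In the probing period $t$, post $\zeta_k$ and put $\zeta_{k+1}=\Pi\bigl(\zeta_k-b\Delta_t(\zeta_k)/\sqrt k\bigr)$.
\item In the working periods, post
\begin{equation}\label{eq:price}
\lambda_t=\nu_k-s_k\nabla\Phi(I_t),\qquad \nu_k=(\zeta_1+\dots+\zeta_k)/k .
\end{equation}
\item At the end of the epoch, update the gain:
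\begin{equation}\label{eq:gain}
s_{k+1}=\max\Bigl\{b^{-2},\ s_k+\frac{H_k-\rho}{\sqrt k}\Bigr\},\qquad H_k=\frac1k\sum_{t\in J_k}H(I_t),\qquad\rho=\frac1{\sqrt A}.
\end{equation}
\end{enumerate}
Only the total excess supply is observed. The gain takes the place of the unknown quantity $bL(b)$.

We first collect the properties of $\Phi$ for large $A$ and $b$. The symbol $o(1)$ refers to $b\to\infty$ and is uniform in all other variables. Since $v'\le v+v^2/6$, on $[0,R+b^{-1/2}]$ we have $v\le4\ln b+1$ and $(\ln(v'e^v))'\le C\ln^2b$. Hence the increasing function $q'=1/A+v'e^v$ changes by a factor $1+o(1)$ over distances $C/b$. Also $R\le2b$, and on $W$
\begin{equation}\label{eq:crude}
\|\nabla\Phi\|\le Cb^4,\qquad H\le b^5,\qquad 0\le\Phi\le Cb^6 .
\end{equation}
For $r\le A/2$ we have $v\le e^{-\beta A/2}$, so
\begin{equation}\label{eq:in}
q'(r)\le2/A,\qquad r\le A/2 .
\end{equation}
For $r\ge A/2$ we have $q\ge1/2$ and $q\ge e^v-1\ge v'$, since $e^{v(0)}\le3/2$. Therefore
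\begin{equation}\label{eq:out}
e^v\le3q,\qquad q'\le1/A+v'(q+1)\le(v'+2)q,\qquad r\ge A/2 .
\end{equation}

For $I\in W$ and $\|h\|\le M$ put $B(I,h)=\Phi(I+h)-\Phi(I)-\langle\nabla\Phi(I),h\rangle$. With $r=N(I)/b$ and $\theta=\nabla N(I)$ we have, off the origin,
\[
\nabla\Phi=q(r)\theta,\qquad\nabla^2\Phi=\frac{q'(r)}b\,\theta\theta^{\top}+q(r)\nabla^2N,\qquad\|\nabla^2N\|\le\frac C{br},
\]
and $\nabla\Phi(0)=0$. Since $q$ is convex and $q(0)=0$, we have $q(r)/r\le q'(r)$. Taylor's formula now gives
\begin{align}
0\le B(I,h)&\le CH(I)/b,\label{eq:B1}\\
B(I,h)&\le\frac1{2b}\Bigl(q'(r)\bigl(\langle\theta,h\rangle^2+o(1)\bigr)+\frac{Cq(r)}A\Bigr),\qquad r\ge A/2 .\label{eq:B2}
\end{align}

Call $a$ \emph{admissible} for $b$ if
\begin{equation}\label{eq:adm}
L(b/\tau)\le\tau^aL(b),\qquad 2\le\tau\le b .
\end{equation}
The value $a=\infty$ is always admissible.

\begin{lemma}\label{lem:drift}
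There is a constant $C_1$ such that the following holds for large $A$ and $b$ and admissible $a$. If $G(\nu)\le G^*+L(b)$, $s\ge s_*:=C_1bL(b)$, $I\in W$ and $\lambda=\nu-s\nabla\Phi(I)$, then
\begin{equation}\label{eq:drift}
G(\lambda)-G^*-s\,\E B(I,\Delta_t(\lambda))\ge\frac sb\Bigl(cH(I)-\frac CA\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
For $r\le A/2$ use $G(\lambda)\ge G^*$, (\ref{eq:in}) and (\ref{eq:B1}). Let $r\ge A/2$, and put $\sigma^2=\langle\Sigma\theta,\theta\rangle\ge c$. By Lemma \ref{lem:basic}(i) there is a constant $\eta>0$ such that
\begin{equation}\label{eq:var}
G(\lambda)\le G^*+\eta\quad\Longrightarrow\quad\E\langle\theta,\Delta_t(\lambda)\rangle^2\le(1+\varepsilon/2)\sigma^2 .
\end{equation}

(i) Let $G(\lambda)>G^*+\eta$. Since $G(\nu)\le2G^*$, we have $\|\nu\|\le C$. Lemma \ref{lem:basic}(ii) then gives $G(\lambda)-G^*\ge csq$. By (\ref{eq:out}), $H(I)/b\le Cq\ln^2b/b$. Together with (\ref{eq:B1}) this proves (\ref{eq:drift}).

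(ii) Let $G(\lambda)\le G^*+\eta$. Put
\[
U=\frac{q\sigma^2(v'+3)}{2b}\ge\frac{cH(I)}b .
\]
By (\ref{eq:out}), (\ref{eq:B2}) and (\ref{eq:var}), $\E B(I,\Delta_t(\lambda))\le(1+\varepsilon)U$. So it is enough to show that
\begin{equation}\label{eq:goal}
G(\lambda)-G^*\ge(1+\varepsilon)^2sU .
\end{equation}
Let $u_1=\max\{u_0,24\}$, $C_1=6e^{2u_1}$, and
\[
(\tau,u)=\begin{cases}\bigl(1,\ u_1+\frac v{1+\varepsilon}\bigr),&v\le6a,\\[3pt]
\bigl(\frac v{3a},\ u_1+\frac v{2(1+\varepsilon)}\bigr),&v>6a .\end{cases}
\]
In both cases $\tau u\ge u_1+(1+\varepsilon)^3v'\ge(1+\varepsilon)^3(v'+3)$. Also $\tau\le2\ln b$, so $b'=b/\tau$ is large and $u\le\sqrt{b'}$. In the second case (\ref{eq:adm}) gives $L(b')\le e^{a\tau}L(b)=e^{v/3}L(b)$. Hence in both cases, for $p=sq\theta$,
\[
b'\bigl(G(\nu)-P(b')\bigr)e^{(1+\varepsilon)u}\le2bL(b')e^{(1+\varepsilon)u}\le2e^{2u_1}bL(b)e^v\le sq\le w(p),
\]
where we used (\ref{eq:out}) and (\ref{eq:w}). Lemma \ref{lem:key}, applied with $b'$, yields
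\[
G(\lambda)-G^*\ge\frac{\tau u}{2b}\,\frac{sq\sigma^2}{1+\varepsilon},
\]
and (\ref{eq:goal}) follows.
\end{proof}

\begin{theorem}\label{th:1}
There are constants $C,A_0,b_0$ with the following property. Let $b\ge b_0$, $A_0\le A\le b$, and let $a$ be admissible for $b$. Then for every $T\ge b^{140}$, with probability at least $1-T^{-2}$,
\[
G^*-\frac1T\sum_{t=1}^T\pi_t\le\frac C{\sqrt A}\,L(b).
\]
\end{theorem}
\begin{proof}
Let $K$ be the number of epochs completed by time $T$. Then $T\le K^2\le2T$, so $K\ge b^{70}$.

(1) For $t\in J_k$ put $\Delta_t=\Delta_t(\lambda_t)$ and
\begin{align*}
\Gamma_t&=G_t(\lambda_t)-s_kB(I_t,\Delta_t)\\
&=F_t(\widetilde z_t(\lambda_t))+\langle\nu_k,\Delta_t\rangle-s_k\bigl(\Phi(I_t+\Delta_t)-\Phi(I_t)\bigr).
\end{align*}
Let $\chi_t$ be the indicator of a cancellation. Then
\begin{equation}\label{eq:acc}
\Gamma_t\le\pi_t+\langle\nu_k,I_{t+1}-I_t\rangle-s_k\bigl(\Phi(I_{t+1})-\Phi(I_t)\bigr)+\chi_tG_t(\nu_k).
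\end{equation}
Indeed, for $\chi_t=0$ this is an equality. For $\chi_t=1$ we have $\pi_t=0$, $I_{t+1}=I_t$ and $\Phi(I_t+\Delta_t)\ge\Phi(I_t)$. A cancellation requires $N(I_t)\ge Rb-C$, and then $H(I_t)\ge(1-o(1))q'(R)\ge b^3$. Thus
\begin{equation}\label{eq:chi}
\chi_t\le H(I_t)/b^3 .
\end{equation}

(2) Let $\E_{t-1}$ be the conditional expectation given the periods before $t$. Each of the following inequalities fails with probability at most $\exp(-k^{1/3})$:
\begin{align}
G(\nu_k)-G^*&\le b^2k^{-1/3},\label{eq:g1}\\
\sum_{t\in J_k}(\E_{t-1}\Gamma_t-\Gamma_t)&\le(1+s_k)b^6k^{2/3},\label{eq:g2}\\
\sum_{t\in J_k}(G_t(\lambda^*)-G^*)&\le bk^{2/3}.\label{eq:g3}
\end{align}
For (\ref{eq:g2}) and (\ref{eq:g3}) this follows from the Azuma--Hoeffding inequality, conditionally on the start of $J_k$, since $|\Gamma_t|\le(1+s_k)b^5$ by (\ref{eq:crude}) and (\ref{eq:B1}). For (\ref{eq:g1}), let $\Delta^{(j)}$ be the excess supply in the $j$-th probing period. We have $\|\lambda^*\|\le b$, and the regret bound for projected gradient descent \cite{Zinkevich} gives
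\[
\sum_{j\le k}\langle\Delta^{(j)},\zeta_j-\lambda^*\rangle\le\frac{(2b)^2\sqrt k}{2b}+\frac{M^2}2\sum_{j\le k}\frac b{\sqrt j}\le Cb\sqrt k .
\]
The $j$-th term is bounded by $2Mb$ in absolute value, and its conditional mean is at least $G(\zeta_j)-G^*$. It remains to apply the Azuma--Hoeffding and Jensen inequalities.

From now on we work on the event that (\ref{eq:g1})--(\ref{eq:g3}) hold for all $k\in[\sqrt K,K]$. Its probability is at least $1-3K\exp(-K^{1/6})\ge1-T^{-2}$. For these $k$ we have $k\ge b^{35}$. So $G(\nu_k)\le G^*+L(b)$ by (\ref{eq:L}), and $\|\nu_k\|\le C$. Summing (\ref{eq:acc}) and (\ref{eq:weak}) over $J_k$, and using (\ref{eq:crude}) and (\ref{eq:chi}), we obtain
\begin{equation}\label{eq:two}
\sum_{t\in J_k}\E_{t-1}\Gamma_t-\frac{CkH_k}{b^3}-e_k\le\sum_{t\in J_k}\pi_t\le kG^*+e_k,\qquad e_k=(1+s_k)b^7k^{2/3}.
\end{equation}

(3) Suppose that $s_k\ge s_*$ for some $k\in[\sqrt K,K]$. Insert (\ref{eq:drift}) into (\ref{eq:two}) and multiply by $b/(ks_k)$. Since $s_*\ge c/b$ by (\ref{eq:L}), we get
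\[
cH_k-\frac CA-\frac{CH_k}b\le Cb^9k^{-1/3}\le\frac CA .
\]
Hence $H_k\le C/A\le\rho/2$. So the gain either decreases by at least $\rho/(2\sqrt k)$, or drops to $b^{-2}<s_*$.

By (\ref{eq:gain}) and (\ref{eq:crude}), the gain in epoch $\lceil\sqrt K\rceil$ is at most $3b^5K^{1/4}$. If it stayed at or above $s_*$ up to epoch $K^{3/4}$, it would decrease by at least $\rho K^{3/8}/2>3b^5K^{1/4}$, which is impossible. After epoch $\sqrt K$ it can increase only from below $s_*$, and by at most $b^5K^{-1/4}\le s_*$. Therefore
\begin{equation}\label{eq:s}
s_k\le2s_*\le Cb,\qquad K^{3/4}\le k\le K+1 .
\end{equation}

(4) By (\ref{eq:gain}), $k(H_k-\rho)\le k^{3/2}(s_{k+1}-s_k)$ for all $k$. Summation by parts and (\ref{eq:s}) give
\begin{equation}\label{eq:H}
\sum_{k\le K}kH_k\le\rho T+K^{3/2}s_{K+1}\le2\rho T .
\end{equation}

(5) By (\ref{eq:B1}), $\E_{t-1}\Gamma_t\ge G^*-Cs_kH(I_t)/b$ for any value of the gain. Sum the left inequality in (\ref{eq:two}) over $K^{3/4}\le k\le K$. At most $CK^{3/2}$ periods are omitted, and in each of them $\pi_t\ge-M$. Using (\ref{eq:s}) and (\ref{eq:H}), we conclude that
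\[
G^*-\frac1T\sum_{t\le T}\pi_t\le C\Bigl(\frac{s_*}b+\frac1{b^3}\Bigr)\rho+Cb^8K^{-1/3}.
\]
By (\ref{eq:L}), the right-hand side is at most $C\rho L(b)$.
\end{proof}

The upper logarithmic density of a set $S\subset[1,\infty)$ is $\limsup_{X\to\infty}X^{-1}|\{x\in[0,X]:e^x\in S\}|$, where $|\cdot|$ is the outer Lebesgue measure.

\begin{theorem}\label{th:2}
Let $\delta>0$, and choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^4<1+\delta$.
\begin{enumerate}
\item[\rm(i)] Take $A=\sqrt{\ln\ln b}$ and $a=\infty$. For every firm satisfying Assumptions 1--3 and all large $b$, the algorithm keeps the stock in $(1+\delta)\,b\ln\ln b\cdot D$, and a.s.
\[
\liminf_{T\to\infty}\frac1T\Bigl(\sum_{t=1}^T\pi_t-P_T(b)\Bigr)\ge(1-o(1))L(b)>0 .
\]
In particular,
\[
\limsup_{b\to\infty}\frac{R_*(b)}{\ln\ln b}\le1 .
\]
\item[\rm(ii)] For every $r>0$ the set $\{b:R_*(b)>r\}$ has upper logarithmic density at most $Ce^{-r/(1+\delta)}$.
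\item[\rm(iii)] If $\sup_{b\ge1}L(b)/L(2b)<\infty$, then $\limsup_{b\to\infty}R_*(b)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Combine (\ref{eq:R}), Theorem \ref{th:1}, the Borel--Cantelli lemma, and the convergence of $P_T(b)/T$. Since $|\pi_t|\le M$, Theorem \ref{th:1} also bounds the expected loss, which gives the estimate of $R_*$.

(ii) Fix $A\ge A_0$ so that the factor $C/\sqrt A$ in Theorem \ref{th:1} is less than $1$. Put $a=e^{\beta(r-A)}/17$. We may assume $a\ge1$, since otherwise the claim is trivial. By (\ref{eq:R}), $R_*(b)\le r$ for every large $b$ for which $a$ is admissible.

The function $\varphi(x)=-\ln L(e^x)$ is non-decreasing, and $\varphi(X)-\varphi(0)\le2X+C$ by (\ref{eq:L}). If $a$ is not admissible for $e^x$, then $\varphi(x)-\varphi(x-h)>ah$ for some $h\in(0,x]$. By the Hardy--Littlewood maximal inequality for the measure $d\varphi$, such points $x\in[0,X]$ form a set of measure at most $C(X+1)/a$.

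(iii) If $L(b)\le2^\alpha L(2b)$ for all $b\ge1$, then $a=\max\{1,2\alpha\}$ is admissible for all $b$. Use the same $A$ and (\ref{eq:R}).
\end{proof}

\begin{remark}\label{rem:1}
For a strongly convex firm and large $b$, the prices alone keep the stock in $W$. Define $r_1$ by $v(r_1)=\frac72\ln b$, so that $(R-r_1)b\ge cb/\ln b$. In a working period with $N(I_t)\ge r_1b$ we have $s_kq\ge b^{3/2}/2$, while $\|\nu_k\|\le b$. By (\ref{eq:coer}), $\langle\lambda_t,\Delta_t\rangle\ge c\|\lambda_t\|-C$. Hence $\langle\nabla N(I_t),\Delta_t\rangle\le-c$, and $N(I_t)$ decreases by at least a positive constant. Each period changes $N(I_t)$ by at most $C$. So, after a bounded number of initial epochs, the working periods undo any excess created by the probing period. Thus $N(I_t)\le r_1b+C$ at all times, and no order is ever cancelled.
\end{remark}

\begin{remark}
In case (iii), the algorithm run with a constant fraction of $b$ fits into the planner's own warehouse $b\Omega$ and loses $O(L(b))$. This is optimal up to a constant factor.

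If $G(\lambda)-G^*\ge c\|\lambda-\lambda^*\|^2$ near $\lambda^*$, this loss has the order $b^{-2}$, with no logarithmic factor. To see this, replace $P(b)$ by $G^*-b^{-2}$ in (\ref{eq:hyp}). For large $u_0$ we get $\|\nu-\lambda^*\|\le\|p\|/2$ and $w(p)\ge e^u/b$. Hence $G(\nu-p)-G^*\ge c\|p\|\min\{e^u/b,1\}$, which implies (\ref{eq:key}). The proofs of Lemma \ref{lem:drift} and Theorem \ref{th:1} then apply with $b^{-2}$ in place of $L(b)$, and with $a=2$.
\end{remark}

\section{Lower bound}\label{sec:4}
We now show that the iterated logarithm is the price of not knowing the future. Knowledge of the distribution and direct control of the divisions do not reduce it.

\begin{theorem}\label{th:3}
For every $d$ and $\Omega$ there is a strongly convex firm with $m=n=1$, satisfying Assumption 3, with the following property. For every $\delta\in(0,1)$ there is a sequence $b\to\infty$ along which the infimum of the losses of non-anticipating policies with stock in a translate of $(1-\delta)\,b\ln\ln b\cdot D$, divided by $L(b)$, tends to infinity. For this firm,
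\[
\limsup_{b\to\infty}\frac{R_*(b)}{\ln\ln b}=1 .
\]
\end{theorem}
\begin{proof}
In steps (1)--(3) we take $d=1$ and $\Omega=[0,1]$.

(1) Let $b_k=2^{2^k}$, $k\ge3$. Define an even function $\psi$ by $\psi(0)=\psi'(0)=0$ and
\begin{equation}\label{eq:psi}
\psi''(u)=1+\sum_{k\ge3}e^{2b_k|u|}\,\mathbf 1\bigl\{1\le b_k|u|\le\tfrac14\ln b_k\bigr\}.
\end{equation}
The integral of the $k$-th term over $u>0$ is at most $b_k^{-1/2}$. So $\psi$ is strongly convex and $|\psi'(u)|\le|u|+1$. Let $\xi_t=\pm1$ be independent fair signs, $X=Y=[0,4]$, and
\begin{align*}
f_t(x)&=7x-\tfrac12\psi(2(x-2+\xi_t))+\tfrac12\psi(2(\xi_t-2)),\\
g(y)&=7y+\tfrac12\psi(2(y-2))-\tfrac12\psi(4).
\end{align*}
These functions are non-decreasing and vanish at $0$, and they define a strongly convex firm. Put $u=y-x-\xi_t\in[-5,5]$ and $c_t=\frac12\psi(2(\xi_t-2))+\frac12\psi(4)$. By convexity,
\[
F_t(x,y)+7(y-x)\le c_t-\psi(u).
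\]
Equality holds for $y=2+u/2$, $x=2-\xi_t-u/2$, and this plan is feasible for $|u|\le2$. Hence $\lambda^*=7$, $\Delta_t(\lambda^*)=\xi_t$, $\Sigma=1$ and $G^*=\E c_t$. The stock obeys
\begin{equation}\label{eq:dyn}
I_{t+1}=I_t+\xi_t+u_t .
\end{equation}
When the stock is bounded, the loss is at least the long-run mean of $\psi(u_t)$, with equality for the plans just described.

(2) We prove that
\begin{equation}\label{eq:off}
L(b)\le2\int_0^1\frac{u\,\psi''(u)}{e^{2bu}-1}\,du .
\end{equation}
The corresponding exact formula for the Wiener process is given in \cite{LP}.

Restrict the planner to $|u_t|\le1$. Put $\mu(h)=\min\{1,(\psi')^{-1}(h)\}$ for $h\ge0$, so that $\max_{|u|\le1}(pu-\psi(u))=\int_0^{|p|}\mu(h)\,dh$. Attach multipliers $p_t$ to the equations (\ref{eq:dyn}). By the minimax theorem, the minimum of $\sum_{t\le T}\psi(u_t)$ subject to $I_t\in[0,b]$ equals
\[
\sup_p\Bigl\{\sum_{t=1}^T\Bigl(p_t\xi_t-\int_0^{|p_t|}\mu(h)\,dh\Bigr)-b\sum_{t=1}^{T+1}(p_{t-1}-p_t)^+\Bigr\},\qquad p_0=p_{T+1}=0 .
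\]
The expression in braces is
\begin{equation}\label{eq:coarea}
\int_0^\infty\sum_\pm\sum_J\Bigl(\sum_{t\in J}(\pm\xi_t-\mu(h))-b\Bigr)dh,
\end{equation}
where $J$ runs over the maximal intervals of $\{t:\pm p_t>h\}$.

Fix a sign and $\mu=\mu(h)>0$. Let $Q_1=0$, let $Q_{t+1}$ be the projection of $Q_t\pm\xi_t-\mu$ onto $[0,b]$, and let $O_t=(Q_t\pm\xi_t-\mu-b)^+$ be the overflow. Since $\pm\xi_t-\mu\le Q_{t+1}-Q_t+O_t$, the sum over $J$ in (\ref{eq:coarea}) is at most $\sum_{t\le T}O_t$, whatever $p$ is. For $\mu=1$ there is no overflow.

The convex function $V(Q)=e^{2\mu Q}-2\mu Q$ has its minimum at $0$. Using $\cosh2\mu\le e^{2\mu^2}$, we get
\[
\E V(Q_{t+1})+V'(b)\,\E O_t\le\E V(Q_t\pm\xi_t-\mu)\le\E V(Q_t)+2\mu^2 .
\]
Therefore $\sum_{t\le T}\E O_t\le T\mu/(e^{2b\mu}-1)$. Integration with the substitution $h=\psi'(u)$ gives (\ref{eq:off}).

Now take $b=b_k$ and insert (\ref{eq:psi}) into (\ref{eq:off}). The constant term contributes at most $C/b^2$, and the $k$-th term at most $C\ln^2b/b^2$. Since $u/(e^{2bu}-1)\le1/(2b)$, the terms with $j>k$ contribute at most $b^{-1}\sum_{j>k}b_j^{-1/2}\le2/b^2$. The terms with $j<k$ are supported on $u\ge b^{-1/2}$ and contribute at most $Ce^{-2\sqrt b}$. Thus
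\begin{equation}\label{eq:offk}
L(b_k)\le C\,b_k^{-2}\ln^2b_k .
\end{equation}

(3) Let $b=b_k$, $\varepsilon\in(0,1)$ and $\overline I=(1-\varepsilon)\,b\ln\ln b$. Consider a non-anticipating policy with $|I_t|\le\overline I$. Put
\[
v_0=(\ln b)^{\varepsilon^2/2},\qquad v(I)=v_0e^{(1+\varepsilon)|I|/b}.
\]
Let $\varphi$ be an even function with $\varphi'(I)=(e^{v(I)}-e^{v_0})/b$ for $I\ge0$. Then $\varphi''=(1+\varepsilon)ve^v/b^2$. For $|I|\le\overline I+5$ we have $v(I)\le2(\ln b)^{1-\varepsilon^2/2}$, so in this range $v$ changes by $o(1)$ over distances at most $5$.

Fix $|I|\le\overline I$ and $|u|\le5$, and write $v=v(I)$. Then
\[
\E\varphi(I+\xi_t)-\varphi(I)\ge(1+\varepsilon-o(1))\frac{ve^v}{2b^2},\qquad\varphi(I)-\varphi(I-u)\ge-p|u|,
\]
where $p=\max_{|I'-I|\le5}|\varphi'(I')|\le(1+o(1))e^v/b$. For large $k$ the point $\overline u=(v+2)/(2b)$ satisfies $1\le b\overline u\le\frac14\ln b$. Hence
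\[
\psi'(\overline u)\ge\frac{e^{v+2}-e^2}{2b}\ge p .
\]
By convexity of $\psi$, it follows that $p|u|-\psi(u)\le p\overline u$. Adding these estimates, we obtain for large $k$
\[
\psi(u)+\E\varphi(I+\xi_t)-\varphi(I-u)\ge\frac{e^v}{2b^2}\Bigl((1+\varepsilon-o(1))v-(1+o(1))(v+2)\Bigr)\ge\frac{e^{v_0}}{b^2}.
\]
Take $I=I_{t+1}$ and $u=u_t$. Then $I-u=I_t+\xi_t$, and $\xi_{t+1}$ is independent of $I_{t+1}$. So
\[
\E\psi(u_t)+\E\varphi(I_{t+1}+\xi_{t+1})-\E\varphi(I_t+\xi_t)\ge e^{v_0}/b^2 .
\]
The terms with $\varphi$ telescope, and the loss of the policy is at least
\begin{equation}\label{eq:on}
b_k^{-2}\exp\bigl((\ln b_k)^{\varepsilon^2/2}\bigr).
\end{equation}

(4) For general $d$ and $\Omega$, take $X=Y=[0,4]^d$ and sum the functions of step (1) over the commodities, with independent signs. Use (\ref{eq:psi}) for the first commodity and $\psi(u)=u^2/2$ for the others. The matrix $\Sigma$ is the identity.

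Let $l$ be the largest first coordinate of a point of $\Omega$. Since $\Omega$ is convex, closed downwards and has nonempty interior, it contains a box $[0,(1-\delta/4)l]\times[0,c_\delta]^{d-1}$ with $c_\delta>0$. Define $b$ by $(1-\delta/4)lb=b_k$. The planner can manage the commodities separately within this box, scaled by $b$. The proof of (\ref{eq:off}) also applies to $u^2/2$, so together with (\ref{eq:offk}) it gives $L(b)=O(b_k^{-2}\ln^2b_k)$.

For the policies in the statement, the stock of the first commodity stays in an interval of half-length
\[
(1-\delta)\,l\,b\ln\ln b\le(1-\delta/2)\,b_k\ln\ln b_k
\]
for large $k$. The other commodities contribute non-negative amounts to the loss. Hence (\ref{eq:on}) applies with $\varepsilon=\delta/2$, and the ratio of the losses tends to infinity. The last assertion follows from Theorem \ref{th:2}(i).
\end{proof}

\section{Conclusion}
We compared a manager who only posts transfer prices with a planner who knows the future and controls the divisions. Theorems \ref{th:2} and \ref{th:3} show that replacing the warehouse $b\Omega$ by $(1+o(1))\,b\ln\ln b\,(\Omega-\Omega)$ compensates for all advantages of the planner, and that no smaller constant works for every firm. The iterated logarithm is needed only at exceptional scales.

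Several questions remain open.
\begin{itemize}
\item Singular or dependent shocks. We used Assumption 3 in Lemma \ref{lem:key} and to absorb the curvature term in (\ref{eq:B2}). We do not know whether the same constant is valid for singular $\Sigma$, and we did not treat serially dependent data.
\item Speed of learning. The horizon in Theorem \ref{th:1} is polynomial in $b$, but its exponent is crude, and the threshold $b_0$ depends on the firm. The shortest horizon at which the manager can overtake the planner is unknown.
\item Strategic divisions. As in \cite{RO}, each division maximizes its current profit and ignores its influence on future prices.
\end{itemize}

\end{document}
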